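# On the Operations That Force L-convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fujishige and Murota proved that a function $g$ on $\mathbf Z^n$ is L$^\natural$-convex exactly when it is submodular and integrally convex. This paper weakens both conditions and determines which operations can replace the lattice operations. The new conditions concern the *cells* of $g$, the minimizer sets of its linear perturbations (taken over an exhausting sequence of boxes if the effective domain is infinite).

First, $g$ is L$^\natural$-convex if and only if its one-dimensional cells advance by $\{0,\pm1\}$-steps and each cell contains the meet of any two of its points at $\ell_\infty$-distance one. Second, if the cells have this step property, have no holes, and are all closed under one arbitrary commutative binary operation, then $g$ is L-convex on an oriented grid. An operation of any arity has this effect, with an orientation independent of $g$, precisely when a certain obstruction in two variables is absent. This yields a complexity dichotomy for minimizing sums drawn from a finite family of rational-valued integrally convex functions over $\{0,\ldots,K\}$ that includes $p\mapsto\pm p$.

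Keywords: L-convexity, integral convexity, submodularity, polymorphism.

## 1 Introduction

Submodularity has been tied to discrete convexity since the work of Lovász [11]. Favati and Tardella [1] combined it with a local notion of convexity on the integer lattice, and Fujishige and Murota [3] identified the resulting functions with the L$^\natural$-convex functions of discrete convex analysis [13].

Let $V=\{1,\ldots,n\}$. We consider functions $g:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ whose effective domain $\mathrm{dom}\,g=\{p\mid g(p)<+\infty\}$ is nonempty. For $b\in\mathbf R^V$ put
$$\mathrm N(b)=\{p\in\mathbf Z^V\mid \|p-b\|_\infty<1\},$$
and let $\overline g(b)$ be the least value of $\sum_p\lambda_pg(p)$ over all expressions of $b$ as a convex combination $\sum_p\lambda_pp$ of points of $\mathrm N(b)$. The function $g$ is *integrally convex* if $\overline g$ is convex. It is *submodular* if $g(p)+g(q)\ge g(p\vee q)+g(p\wedge q)$ for all $p,q$, where $\vee$ and $\wedge$ denote componentwise maximum and minimum. It is *L$^\natural$-convex* if $\tilde g(p_0,p)=g(p-p_0\mathbf 1)$ is L-convex, which here just means that $\tilde g$ is submodular.

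**Theorem 1.1 (Fujishige–Murota [3]; see [13, Ch. 7] for real values)** *L$^\natural$-convexity of $g$ is equivalent to submodularity together with integral convexity. It is also equivalent to*
$$g(p)+g(q)\ge g\left(\left\lceil\frac{p+q}2\right\rceil\right)+g\left(\left\lfloor\frac{p+q}2\right\rfloor\right),\qquad p,q\in\mathbf Z^V.\tag{1.1}$$
□

Much subsequent work varies (1.1). Moriguchi–Murota–Tamura–Tardella [12] restrict the pairs $p,q$, and Tamura–Tsurumi [18] change the rounding. Kolmogorov [9], Hirai [4] and Iwamasa [5] replace $\mathbf Z^n$ by products of trees, oriented modular graphs and Coxeter complexes, respectively.

We need the following special case of Hirai's L-convexity. Put $\mathbf H=\mathbf Z+\frac12$. An *orientation* is a map $\sigma:\mathbf H\to\{\pm1\}$; it directs each edge of the path $\mathbf Z$. Define
$$\lceil h\rceil_\sigma=h+\sigma(h)/2,\qquad \lfloor h\rfloor_\sigma=h-\sigma(h)/2\qquad(h\in\mathbf H),$$
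and let both roundings fix the integers. We call $g$ *L$^\sigma$-convex* if (1.1) holds with these roundings. The constant orientation $\sigma\equiv1$ gives L$^\natural$-convexity, and an alternating one gives the UJ-convexity of Fujishige [2].

Closer to our subject are results on minimizer sets and closedness. A function with finite effective domain is L$^\natural$-convex if and only if the minimizer sets of all its linear perturbations are L$^\natural$-convex sets [13, Ch. 7]. Convex sublattices are known to be related to inequalities in two variables (see Queyranne–Tardella [16]). Recently Kimura–Makino–Yamada–Yoshizumi [8] studied *UTVPI systems*, which consist of inequalities $\langle p,w\rangle\le c$ where $w\in\{0,\pm1\}^V$ has at most two nonzero entries.

**Theorem 1.2 (Kimura–Makino–Yamada–Yoshizumi [8])** *For $n\geq2$, a subset of $\mathbf Z^V$ is the set of integer solutions of a UTVPI system if and only if it is integrally convex and closed under a majority operation.* □

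Each of these characterizations prescribes the kind of operation in advance. Here we start from an arbitrary operation, with no assumption of monotonicity, idempotence or translation invariance, and decide whether it forces L-convexity. We also show that small fragments of the two hypotheses in Theorem 1.1 already suffice. The statements are in §2, consequences for inequalities and minimization are in §3, and the proofs of the main results are in §4.

## 2 Results

If $\mathrm{dom}\,g$ is finite, a *cell* of $g$ is a set
$$\arg\min\{g(p)-\langle p,x\rangle\mid p\in\mathbf Z^V\},\qquad x\in\mathbf R^V.$$
If $\mathrm{dom}\,g$ is infinite, fix an increasing sequence of finite boxes, each meeting $\mathrm{dom}\,g$, with union $\mathbf Z^V$. The cells of $g$ are then the cells of its restrictions to these boxes. Any choice of the sequence will do.

We use three conditions on cells.

**(UNIT)** Every one-dimensional cell has the form $\{p+td\mid t=0,1,\ldots,m\}$ with $d\in\{0,\pm1\}^V$.

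**(HF)** Every cell $S$ is hole-free: $S=\mathrm{conv}\,S\cap\mathbf Z^V$.

**(MEET)** If a cell contains $p$ and $q$ with $\|p-q\|_\infty=1$, then it contains $p\wedge q$.

Call $g$ *weakly integrally convex* if it satisfies UNIT and HF. Integrally convex functions have this property (Lemma 4.1), and submodular functions clearly satisfy MEET.

An *operation* is any map $\varphi:\mathbf Z^k\to\mathbf Z$ with $k\ge1$. It acts on vectors componentwise, and a set $S$ is *closed* under $\varphi$ if $\varphi(S^k)\subseteq S$. It *commutes with translations* if $\varphi(a_1+1,\ldots,a_k+1)=\varphi(a_1,\ldots,a_k)+1$.

Our first result sharpens Theorem 1.1 directly. Neither (b) nor (c) assumes that $g$ has a convex extension.

**Theorem 2.1** *For $g:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$, each of the following implies the other two:*

(a) *$g$ is L$^\natural$-convex;*

(b) *$g$ satisfies* UNIT *and* MEET*;*

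(c) *$g$ satisfies* UNIT*, and there is an operation commuting with translations under which all cells of $g$ are closed but $\{(0,1),(1,0)\}$ is not.* □

Now let $\varphi$ be arbitrary. Denote by $\mathcal C(\varphi)$ the class of weakly integrally convex functions, in any number of variables, all of whose cells are closed under $\varphi$. A *link* of $\varphi$ with *slope* $\varepsilon\in\{\pm1\}$ is a set
$$\{(a+t,\ a'+\varepsilon t)\mid t=0,1,\ldots,m\}\subseteq\mathbf Z^2,\qquad m\ge1,$$
such that the set and each of its two end points are closed under $\varphi$. Equivalently, its indicator function (zero on the set, $+\infty$ elsewhere) belongs to $\mathcal C(\varphi)$. A link is *odd* if it contains both $(c,c+1)$ and $(c+1,c)$ for some $c$.

The main theorem says that these planar segments decide L-convexity in every dimension.

**Theorem 2.2** *Let $\varphi$ be an operation.*

(1) *For an orientation $\sigma$, all members of $\mathcal C(\varphi)$ are L$^\sigma$-convex if and only if*
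$$\sigma(h')=\varepsilon\,\sigma(h)\tag{2.1}$$
*whenever $(h,h')\in\mathbf H^2$ lies in the convex hull of a link with slope $\varepsilon$.*

(2) *All members of $\mathcal C(\varphi)$ are L$^\natural$-convex if and only if $\varphi$ has no link with slope $-1$.*

(3) *Some orientation $\sigma$ makes all members of $\mathcal C(\varphi)$ L$^\sigma$-convex if and only if $\varphi$ has no odd link.* □

Taking $\varphi=\min$ in (2) shows again that submodular integrally convex functions are L$^\natural$-convex. Part (3) gives the following.

**Corollary 2.3** *A function is L$^\sigma$-convex for some $\sigma$ if and only if it is weakly integrally convex and its cells are all closed under some commutative binary operation. The orientation can be chosen to depend on the operation alone.* □

Behind Theorem 2.2 is a rigidity property of cells. Say that $\varphi$ *has a dictator* if there are $c\in\mathbf Z$ and an index $j$ such that $\varphi(a_1,\ldots,a_k)=a_j$ for all $a_1,\ldots,a_k\in\{c,c+1\}$.

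**Theorem 2.4** *An operation $\varphi$ has no dictator if and only if, for every $g\in\mathcal C(\varphi)$, the convex hull of each cell of $g$ is defined by a UTVPI system with integer right-hand sides.* □

**Remark 2.1** Weak integral convexity is strictly weaker than integral convexity. The indicator function of $\{(0,0,0),(1,0,1),(1,1,-1),(2,1,0)\}$, a set taken from Murota–Tamura [15, Remark 2.2], separates the two. □

**Remark 2.2** UNIT cannot be omitted from Theorem 2.1 or Corollary 2.3, as the indicator function of $\{(0,0),(2,1)\}$ shows. HF cannot be omitted from Corollary 2.3. Indeed, the indicator function of $\{0,1,2\}^2\setminus\{(1,1)\}$ satisfies UNIT, and its cells are closed under the maximum in any linear order on $\mathbf Z$ with $1\prec0\prec2$. □

**Remark 2.3** Compared with Theorem 1.2, Theorem 2.4 admits every operation without a dictator and assumes less convexity, but it requires all faces to be closed. Closedness of the set alone would not suffice in this generality: the origin and the three unit vectors form an integrally convex subset of $\mathbf Z^3$ closed under $\wedge$. □

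## 3 Implications

### 3.1 Inequalities of submodular type

Let $\varphi_1,\ldots,\varphi_m$ be binary operations, with positive weights $\omega_1,\ldots,\omega_m$ summing to one. Consider the inequality
$$\frac{g(p)+g(q)}2\ge\sum_s\omega_s\,g(\varphi_s(p,q)),\qquad p,q\in\mathrm{dom}\,g.\tag{3.1}$$
Linear functions satisfy it precisely when
$$\sum_s\omega_s\varphi_s(a,a')=\frac{a+a'}2\qquad\text{for all }a,a'.\tag{3.2}$$

**Theorem 3.1** *Suppose that* (3.2) *holds and $\varphi_1$ is commutative. Then there is an orientation $\sigma$ such that every weakly integrally convex function satisfying* (3.1) *is L$^\sigma$-convex, provided its effective domain is finite.*

(Proof) By (3.2), the inequality (3.1) also holds for $g-\langle\cdot,x\rangle$. If $p$ and $q$ minimize this function, then so does every $\varphi_s(p,q)$. Hence $g\in\mathcal C(\varphi_1)$, and Corollary 2.3 applies. □

For example, the theorem covers submodularity with respect to an arbitrary linear order on $\mathbf Z$. Murota–Shioura [14] study a different relaxation of submodularity, which keeps $\vee$ and $\wedge$ and weakens the inequality.

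### 3.2 Minimization

Favati–Tardella [1] showed that local minimizers of an integrally convex function are global. Under MEET there is a converse. Here a *local minimizer* is a point $p$ of the effective domain that is optimal among all $q$ with $\|p-q\|_\infty\le1$.

**Theorem 3.2** *Let $g$ have finite effective domain and satisfy* MEET*. Then $g$ is L$^\natural$-convex if and only if, for every $x\in\mathbf R^V$, all local minimizers of $g-\langle\cdot,x\rangle$ are global.*

(Proof) Necessity is the known optimality criterion for L$^\natural$-convex functions [13, Ch. 7]. For sufficiency we verify UNIT and use Theorem 2.1. If UNIT fails, a one-dimensional cell $S$, defined by some $x$, has consecutive points $p,q$ with $\|p-q\|_\infty\ge2$. Replace $x$ by $x+\eta(q-p)$ with small $\eta>0$. Points outside $S$ remain worse than $p$. Neighbors of $p$ in $S$ lie on the side away from $q$, and become worse than $p$. Thus $p$ is a local minimizer, although $q$ is better. □

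Favati–Tardella also showed that submodular integrally convex functions can be minimized in polynomial time. We can now determine the tractable families in the following model.

Let $D=\{0,\ldots,K\}$, and let $\Gamma$ be a finite family of functions $D^n\to\mathbf Q$, where $n$ may vary. Each is extended by $+\infty$ outside $D^n$. The problem VCSP($\Gamma$) asks for the minimum of a sum of members of $\Gamma$, applied to given tuples of variables and given nonnegative rational weights.

**Theorem 3.3 (Thapper–Živný [19])** *If there are commutative binary operations on $D$ and weights such that all members of $\Gamma$ satisfy* (3.1)*, then* VCSP($\Gamma$) *is solvable in polynomial time. Otherwise it is NP-hard.* □

**Theorem 3.4** *Let $\Gamma$ as above consist of weakly integrally convex functions and contain the unary functions $p\mapsto p$ and $p\mapsto-p$. If one orientation $\sigma$ makes all members of $\Gamma$ L$^\sigma$-convex, then* VCSP($\Gamma$) *is solvable in polynomial time. Otherwise it is NP-hard.*

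(Proof) If $\sigma$ exists, apply Theorem 3.3 to the two rounded midpoints, each with weight $1/2$. Conversely, suppose that the condition of Theorem 3.3 holds. Applied to $p\mapsto\pm p$, it gives (3.2) on $D$. As in the proof of Theorem 3.1, all cells of members of $\Gamma$ are closed under $\varphi_1$. Extend $\varphi_1$ to a commutative operation on $\mathbf Z$. Corollary 2.3 then supplies a common $\sigma$. □

## 4 Proofs

The roundings of $(p+q)/2$ lie in every box containing $p$ and $q$. Hence $g$ is L$^\sigma$-convex if and only if its restrictions to the chosen boxes are. Integral convexity also passes to these restrictions. Since our orientations will not depend on the box, *the lemmas below assume that $\mathrm{dom}\,g$ is finite*.

The convex hulls of the cells are then the projections of the lower faces of $\mathrm{conv}\{(p,g(p))\mid p\in\mathrm{dom}\,g\}$. So they cover $\mathrm{conv}(\mathrm{dom}\,g)$. Moreover, if $S$ is a cell and $F$ is a nonempty face of $\mathrm{conv}\,S$, then $S\cap F$ is a cell with convex hull $F$. We accordingly speak of the vertices, edges and facets of $S$.

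Let $W(S)$ be the linear space parallel to the affine hull of $S$, and let $\ell_i$ be the $i$th coordinate function. A *circuit* of $S$ is a minimal set $C\subseteq V$ such that the $\ell_i$ $(i\in C)$ are linearly dependent on $W(S)$. We call $S$ *plain* if all its circuits have at most two elements. Characteristic vectors are written $\chi_X$, and unit vectors $\chi_i$.

For $g\in\mathcal C(\varphi)$, with $\varphi$ having no odd link, the argument runs as follows.

$$\left.\begin{array}{l}
\text{no dictator}\ \overset{\text{Lemmas 4.4–4.6}}{\Longrightarrow}\ \text{plain cells}\ \overset{\text{Lemma 4.2}}{\Longrightarrow}\ \text{UTVPI cells}\\[8pt]
\text{no odd link}\ \overset{\text{Lemma 4.7}}{\Longrightarrow}\ \text{(2.1) for some }\sigma
\end{array}\right\}\ \overset{\text{Lemma 4.8}}{\Longrightarrow}\ \text{L}^\sigma\text{-convexity}$$

**Proof of Theorem 2.4:** If some $g\in\mathcal C(\varphi)$ has a cell that is not plain, Lemmas 4.4–4.6 produce a dictator. So without a dictator all cells are plain, and Lemma 4.2 gives the required systems.

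Conversely, suppose $\varphi$ has a dictator on $\{c,c+1\}$. Then the indicator function of $S=\{c\mathbf 1+\chi_i\mid i=1,2,3\}$ belongs to $\mathcal C(\varphi)$. The point $c\mathbf 1$ is outside $\mathrm{conv}\,S$, but it satisfies every inequality in two variables that is valid on $S$. □

**Proof of Theorem 2.2:** (1) A point $(h,h')$ as in the statement is the midpoint of two consecutive points of the link. If the indicator function of the link is L$^\sigma$-convex, the link contains $(h+\sigma(h)/2,\ h'+\sigma(h')/2)$. This is (2.1).

Conversely, assume (2.1). An odd link would give $\sigma(h)=-\sigma(h)$, so there is none. Nor is there a dictator, since one on $\{c,c+1\}$ makes $\{(c,c+1),(c+1,c)\}$ an odd link. Let $g\in\mathcal C(\varphi)$. Projections of closed sets are closed, and vertices are cells. Hence the projection of a one-dimensional cell onto two nonconstant coordinates is a link. By Theorem 2.4 and Lemma 4.8, $g$ is L$^\sigma$-convex.

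(2) Take $\sigma\equiv1$ in (1) and use (1.1).

(3) An odd link excludes (2.1), as just noted. The converse follows from Lemma 4.7 and (1). □

**Proof of Corollary 2.3:** A commutative operation sends $(c,c+1)$ and $(c+1,c)$ to a point with equal coordinates. Their sum cannot be $2c+1$, so there is no odd link, and Theorem 2.2 (3) applies. For the converse use Lemma 4.1 with the operation $\lfloor(a+a')/2\rfloor_\sigma$. □

**Proof of Theorem 2.1:** (a) implies (b) and (c) by Lemma 4.1 with the operation $\lfloor(a+a')/2\rfloor$, which agrees with $\wedge$ on points at distance one. (b) implies (a) by Lemmas 4.3, 4.2 and 4.8 with $\sigma\equiv1$.

Assume (c), with operation $\varphi$. We may suppose $|\mathrm{dom}\,g|\ge2$, so that a one-dimensional cell exists. Project it and one of its vertices onto a nonconstant coordinate, and translate. This shows that all singletons, and all integer intervals of some length $m\ge1$, are closed. Hence $\{0,1\}=\{1-m,\ldots,1\}\cap\{0,\ldots,m\}$ is closed.

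Since $\{(0,1),(1,0)\}$ is not closed, some $\xi\in\{0,1\}^k$ has $\varphi(\xi)=\varphi(\mathbf 1-\xi)=e\in\{0,1\}$. Given $\|p-q\|_\infty=1$, substitute $q$ in the positions where $\xi_j=1$ and $p$ in the others. The result is $p\wedge q$ if $e=0$, and $p\vee q$ if $e=1$. Thus either $g(p)$ or $g(-p)$ satisfies (b). As (1.1) is invariant under $p\mapsto-p$, (a) follows. □

It remains to establish the lemmas.

**Lemma 4.1** *Integrally convex functions and L$^\sigma$-convex functions are weakly integrally convex. The cells of an L$^\sigma$-convex function are closed under both rounded midpoints.*

(Proof) The last assertion holds because the two roundings of $(p+q)/2$ sum to $p+q$.

Let $S$ be a cell. We claim that every rational $b\in\mathrm{conv}\,S$ lies in $\mathrm{conv}(S\cap\mathrm N(b))$. Choose an affine $f\le g$ with equality exactly on $S$. If $g$ is integrally convex, then $\overline g(b)\le f(b)$, so a combination attaining $\overline g(b)$ uses only points of $S$.

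If $g$ is L$^\sigma$-convex, write $b$ as the average of a finite list of points of $S$. Replacing two points at distance at least two by their rounded midpoints preserves the average and lowers the sum of squared Euclidean norms. Eventually all distances are at most one, and the list lies in $\mathrm N(b)$. This proves the claim.

Integer points $b$ now give HF. If $S$ is one-dimensional, a noninteger $b$ gives two points of $S$ at distance one, and UNIT follows from HF. □

**Lemma 4.2** *Assume* UNIT*, and let $S$ be a cell.*

(1) *If $\{i,j\}$ is a two-element circuit of $S$, then $\ell_i=\pm\ell_j$ on $W(S)$.*

(2) *Let $T$ be a plain facet of $S$, and let the $\ell_i$ $(i\in I)$ be independent on $W(S)$ but dependent on $W(T)$. Then $W(T)$ is the kernel in $W(S)$ of a form $\ell_i$ or $\ell_i\pm\ell_j$ with distinct $i,j\in I$.*

(3) *If all cells are plain, then $\mathrm{conv}\,S$ is defined by a UTVPI system with integer right-hand sides.*

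(Proof) The edge directions of $S$ span $W(S)$ and belong to $\{0,\pm1\}^V$, which gives (1). In (2), $I$ contains a circuit of $T$. By (1), it yields a form of the stated kind vanishing on $W(T)$. This form does not vanish on $W(S)$.

For (3), the relations given by the circuits define $W(S)$. The facets are handled by (2), with $I$ indexing a basis of the dual of $W(S)$. The right-hand sides are integers because the vertices are integer points. □

**Lemma 4.3** *Assume* UNIT *and* MEET*. Then every one-dimensional cell has a direction $\chi_X$, every cell is plain, and* HF *holds.*

(Proof) If $p$ and $p+d$ are consecutive in a one-dimensional cell, then $p\wedge(p+d)$ lies on the same line. So $d\ge0$ or $d\le0$.

Let $S$ be a cell, and let $o$ be a vertex with least coordinate sum. The edges leaving $o$ have directions $\chi_X$, and these span $W(S)$. For two such directions, MEET applied to $o+\chi_X$ and $o+\chi_Y$ gives $\chi_{X\cap Y}\in W(S)$. By bilinearity, $W(S)$ is closed under componentwise multiplication. It therefore contains the characteristic vectors of the atoms $X_1,\ldots,X_r$ of the ring of sets generated by these $X$. The atoms are disjoint, and their characteristic vectors form a basis of $W(S)$.

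Thus every cell is plain, and its two-element circuits have the form $\ell_i=\ell_j$. By the proof of Lemma 4.2 (2), each facet of $S$ is given by an inequality $\pm p_i\le c$ or $p_i-p_j\le c$ with $c\in\mathbf Z$.

We prove HF by induction on the dimension $r$. The case $r\le1$ follows from UNIT. Let $r\ge2$, and suppose that $p\in(\mathrm{conv}\,S\cap\mathbf Z^V)\setminus S$ has the largest possible coordinate sum. By induction $p$ lies on no facet, so every facet inequality has slack at least one at $p$. Hence $p+\chi_{X_1}$ and $p+\chi_{X_2}$ lie in $\mathrm{conv}\,S$, and by the choice of $p$ they lie in $S$. Their meet is $p$, contrary to MEET. □

The next lemma identifies the minimal cells that are not plain. Given a vertex $o$, a *signed coordinate* is a function $p\mapsto\pm(p_i-o_i)$. A *unit simplex* in $\mathbf Z^{r+1}$ is a set $\{z+\eta\chi_i\mid i=1,\ldots,r+1\}$ with $z\in\mathbf Z^{r+1}$ and $\eta\in\{\pm1\}$.

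**Lemma 4.4** *Let $g$ be weakly integrally convex, and let $S$ have the least dimension $r$ among the cells that are not plain. Then $r\in\{2,3\}$, and one of the following holds.*

(A) *There are signed coordinates $y=(y_1,\ldots,y_{r+1})$ that sum to zero on $S$ and determine its points. In these coordinates, $S$ is the union of a family of unit simplices. Any two of them are joined by a chain in the family whose consecutive members share two points.*

(B) *$S=\{o+\alpha u+\beta v\mid \alpha=0,\ldots,M;\ \beta=0,\ldots,M'\}$, where $u,v$ are independent and $M,M'\ge1$. On $S$, each of $\alpha$, $\alpha+\beta$, $\alpha-\beta$ is a signed coordinate.*

(Proof) Fix a vertex $o$. Let $C$ be any circuit with $|C|\ge3$, and let $\sum_{i\in C}a_i\ell_i=0$ be its relation on $W(S)$. All $a_i$ are nonzero. By the *form* of a facet $T$ we mean a linear form on $W(S)$ with kernel $W(T)$. These forms span the dual of $W(S)$, because $S$ is bounded.

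Each facet $T$ is plain, so a proper subset of $C$ is dependent on $W(T)$. By Lemma 4.2 (2), the form of $T$ is a combination of the $\ell_i$ $(i\in C)$. Consequently
$$r=|C|-1.\tag{4.1}$$
Now Lemma 4.2 (2) applies to $I=C\setminus\{m\}$ for every $m\in C$. Take one expression of the form of $T$ from that lemma, and then another that avoids an index used by the first. The two are proportional on $W(S)$, so they yield a nontrivial relation on $C$. Their supports must therefore cover $C$. Hence $|C|\le4$ and $r\in\{2,3\}$.

*Case $r=3$.* Write $C=\{1,2,3,4\}$. The two supports just found are complementary pairs. For each of these pairs $\{i,j\}$, we have $|a_i|=|a_j|$, and the form of $T$ is proportional to $a_i\ell_i+a_j\ell_j$. There are only three ways to split $C$ into pairs, and all must occur because the forms span a three-dimensional space. So we may take all $a_i=\pm1$.

Put $y_i=a_i(p_i-o_i)$ for $i\in C$. Then $\mathrm{conv}\,S$ is a box with integer vertices in the coordinates
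$$s=(y_1+y_2,\ y_1+y_3,\ y_1+y_4).$$
For $m\notin C$, consider the circuit contained in $\{1,2,3,m\}$. If it has at least three elements, the preceding argument applies to it. Otherwise it is $\{m\}$ or is covered by Lemma 4.2 (1). In every case $\ell_m$ is an integer combination of $\ell_1,\ell_2,\ell_3$. By HF, $S$ consists of all points of the box with integer $y$. Since $s_1+s_2+s_3=2y_1$, these are the integer points $s$ with even sum.

The even points $s=(0,0,0),(1,1,0),(1,0,1),(0,1,1)$ correspond to the unit simplex $\{\chi_1-\chi_i\mid i\in C\}$. The even points of any other unit cube arise from these by an even translation, possibly after negation, so they too form a unit simplex. Two cubes with a common square share two even points. This proves (A).

*Case $r=2$.* Let $u,v\in\{0,\pm1\}^V$ be the directions of the edges leaving $o$, and write $p=o+\alpha u+\beta v$. Up to sign, each nonzero signed coordinate is one of $\alpha,\ \beta,\ \alpha+\beta,\ \alpha-\beta$. At least three of these occur, since $S$ is not plain. It follows that $p$ is an integer point exactly when $\alpha,\beta\in\mathbf Z$.

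Suppose that both $\alpha+\beta$ and $\alpha-\beta$ occur. Exchanging $u$ and $v$ if necessary, we may assume that $\alpha$ occurs too. By UNIT, the step along any edge has integer parameters with $|\alpha|+|\beta|=\max|\alpha\pm\beta|\le1$. So every edge is parallel to $u$ or $v$, and HF gives (B).

Otherwise $\alpha$, $\beta$ and $\alpha+\varepsilon\beta$ occur, for some sign $\varepsilon$. Put $y=(\alpha,\ \varepsilon\beta,\ -\alpha-\varepsilon\beta)$. A vector of $\{0,\pm1\}^3$ with sum zero has a zero entry, so each edge lies on a line $y_i=c$ with $c\in\mathbf Z$. These lines, for all $i$ and $c$, cut the plane into triangles whose vertex sets are unit simplices. The convex polygon $\mathrm{conv}\,S$ is a union of such triangles, connected through common sides. Now HF gives (A). □

The next two proofs derive a dictator from an additive functional equation. This method is familiar in aggregation theory; see Rubinstein–Fishburn [17].

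**Lemma 4.5** *If some $g\in\mathcal C(\varphi)$ has a cell $S$ as in* (A)*, with $r\geq2$, then $\varphi$ has a dictator.*

(Proof) In the coordinates $y$, the operation induces a map $\Phi:S^k\to S$. Its $i$th component depends only on the $i$th components of the arguments.

Fix all arguments except the $j$th. This gives a map $\psi(y)=(\psi_i(y_i))_i$ whose components sum to zero on $S$. Comparing these sums on a unit simplex $\{z+\eta\chi_i\}$ shows that $\psi_i(z_i+\eta)-\psi_i(z_i)$ is independent of $i$. Thus, on this simplex,
$$\psi(y)-\psi(y')=\lambda_j(y-y')\tag{4.2}$$
for an integer $\lambda_j$. Simplices sharing two points have the same $\lambda_j$, so (4.2) holds throughout $S$.

Next, $\lambda_j$ is independent of the fixed arguments. Indeed, moving one of them within a unit simplex changes only two of its $r+1\ge3$ coordinates. Some $\psi_i$ is then unchanged, and this function alone determines $\lambda_j$. Such moves connect $S$. Therefore
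$$\Phi(y^1,\ldots,y^k)=\sum_j\lambda_jy^j+\text{const}.$$
The first component of $\Phi$ stays within the range of $y_1$ on $S$, so $\sum_j|\lambda_j|\le1$. Each vertex $y$ is a cell, so $\Phi(y,\ldots,y)=y$. Using two vertices, we find that $\sum_j\lambda_j=1$ and that the constant is zero. As the $\lambda_j$ are integers, $\Phi$ returns a fixed one of its arguments. Since $y_1$ takes two consecutive values on $S$, $\varphi$ has a dictator. □

**Lemma 4.6** *If some $g\in\mathcal C(\varphi)$ has a cell $S$ as in* (B)*, then $\varphi$ has a dictator.*

(Proof) Record the parameters of $k$ points of $S$ as vectors $\boldsymbol\alpha,\boldsymbol\beta\in\mathbf Z^k$. Let $\varphi_0,\varphi_+,\varphi_-$ be the maps induced by $\varphi$ on the signed coordinates $\alpha,\ \alpha+\beta,\ \alpha-\beta$. Closedness of $S$ gives $\varphi_0(\boldsymbol\alpha)\ge0$ and
$$\varphi_+(\boldsymbol\alpha+\boldsymbol\beta)+\varphi_-(\boldsymbol\alpha-\boldsymbol\beta)=2\varphi_0(\boldsymbol\alpha).\tag{4.3}$$
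The edge $\beta=0$ is closed, so the three maps agree on $\{0,\ldots,M\}^k$. Use (4.3) with $(\boldsymbol\alpha,\boldsymbol\beta)=(t\mathbf 1,\mathbf 1)$ for $0<t<M$. It shows that $\varphi_0(t\mathbf 1)$ is affine in $t$ on $\{0,\ldots,M\}$. Its end values are $0$ and $M$, since vertices are closed. Hence $\varphi_0(\mathbf 0)=0$ and $\varphi_0(\mathbf 1)=1$.

Let $X,Y,Z$ partition $\{1,\ldots,k\}$, with empty parts allowed. Subtract (4.3) for $(\chi_X,\chi_Y)$ from (4.3) for $(\chi_{X\cup Z},\chi_{Y\cup Z})$. The terms in $\varphi_-$ cancel, leaving
$$2\varphi_0(\chi_{X\cup Z})-2\varphi_0(\chi_X)=\varphi_+(\mathbf 1+\chi_Z)-\varphi_+(\mathbf 1-\chi_Z).$$
The right side depends only on $Z$, and $X=\emptyset$ shows that it equals $2\varphi_0(\chi_Z)$. So $X\mapsto\varphi_0(\chi_X)$ is additive, takes nonnegative integer values, and has total mass one. Its mass lies on a single index, which is a dictator. □

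To construct the orientation we compose closed relations, a standard device in constraint satisfaction [6]. The propagation of signs resembles the orientability conditions of Karzanov [7] and Hirai [4], and the graph of pairs used by Kolmogorov–Živný [10].

**Lemma 4.7** *If $\varphi$ has no odd link, then some orientation satisfies* (2.1) *for all links.*

(Proof) Regard a link as the graph of a bijection $\theta:I\to J$ between integer intervals, extended affinely to $\mathrm{conv}\,I$. Its inverse is a link. Call $a$ *fixed* if $\varphi(a,\ldots,a)=a$. The ends of $I$ and $J$ are fixed. Closedness of the graph shows that $\theta$ and $\theta^{-1}$ send fixed integers to fixed integers.

Let $\theta':I'\to J'$ be a link with $|J\cap I'|\ge2$. The graph of $\theta'\circ\theta$ is closed, being a composition of closed relations. The ends of $J\cap I'$ are fixed, hence so are their images under $\theta^{-1}$ and $\theta'$. Thus $\theta'\circ\theta$ is a link.

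On $\mathbf H\times\{\pm1\}$, write $(h,s)\sim(h',s')$ if the two pairs are equal, or if some link of slope $\varepsilon$ has $\theta(h)=h'$ and $s'=\varepsilon s$. By the above, this is an equivalence relation. The involution $(h,s)\mapsto(h,-s)$ permutes its classes. It fixes none of them, because $(h,1)\sim(h,-1)$ would give an odd link. Choose one class from each exchanged pair, and put $\sigma(h)=s$ when $(h,s)$ is in a chosen class. Then (2.1) holds. □

**Lemma 4.8** *Let $g$ be weakly integrally convex, and let the convex hull of each cell be defined by a UTVPI system with integer right-hand sides. Suppose that* (2.1) *holds along every projection of a one-dimensional cell onto two nonconstant coordinates. Then $g$ is L$^\sigma$-convex.*

(Proof) For $p,q\in\mathrm{dom}\,g$, put $b=(p+q)/2$ and $\delta=\lceil b\rceil_\sigma-b$. The two roundings are $b\pm\delta$. Choose a cell $S$ with $b\in\mathrm{conv}\,S$. We claim that $b\pm\delta\in\mathrm{conv}\,S$.

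Suppose that one of them violates an inequality $\langle\cdot,w\rangle\le c$ of the system. By integrality the violation is at least one, whereas $|\langle\delta,w\rangle|\le1$. Hence
$$\langle b,w\rangle=c,\qquad|\langle\delta,w\rangle|=1.\tag{4.4}$$
In particular, $w$ has a two-element support $\{i,j\}$, and $b_i,b_j\in\mathbf H$.

The face of $\mathrm{conv}\,S$ on which $\langle\cdot,w\rangle=c$ contains $b$ and has integer vertices. So it has vertices whose $i$th coordinates lie on both sides of $b_i$. Its graph is connected, so one of its edges crosses the value $b_i$. The projection of this edge onto the coordinates $i,j$ has slope $-w_iw_j$ and passes through $(b_i,b_j)$. By (2.1),
$$2\langle\delta,w\rangle=w_i\sigma(b_i)+w_j\sigma(b_j)=0,$$
contradicting (4.4). This proves the claim.

By HF, $b\pm\delta\in S$. With an affine $f\le g$ that equals $g$ on $S$, we obtain
$$g(p)+g(q)\ge f(p)+f(q)=f(b+\delta)+f(b-\delta)=g(b+\delta)+g(b-\delta).$$
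□
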